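# How Far Can Compiled Transformers Be Compressed? Dimension and Weight Bounds for Tracr's Two Case Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindner et al. (2023) compress Tracr models by freezing their weights and learning one linear projection of the residual stream. We study the limits of this scheme on their two examples. With unrestricted projections, `frac_prevs` compresses to 4 dimensions and `sort_unique` to 10, for every vocabulary and context length, with arbitrarily accurate attention patterns. Preserving the patterns in constant dimension requires exponentially large weights. For `frac_prevs` on $N$ positions, dimension $d\ge4$ and a norm bound $B\ge N^{80}$, the optimal worst-case attention error is $\Theta(N/(d\log B))$ tokens, up to an additive constant. If either of the compiler's two bookkeeping features must stay intact, the optimum is $\Theta(N/d)$ in the same sense, however large the weights. With no assumption on attention patterns, a projection of norm $N^{o(1)}$ needs dimension $N^{1-o(1)}$ to count correctly on every input.

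## 1 Introduction

Compiled transformers let us study superposition in models whose algorithm we know. Tracr (Lindner et al., 2023) turns RASP programs (Weiss et al., 2021) into such models, giving every feature a dimension of its own. Its authors then train a projection to pack the features into fewer dimensions. They shrink a counting model from 14 dimensions to 6, and they find that a compressed sorting model stays accurate while its layer outputs change.

These experiments use short contexts and report what gradient descent finds. They leave open what the best projection achieves as the context grows. One might hope for logarithmic dimension, because one-hot features are sparse and can be packed almost orthogonally.

Both programs, however, compare a variable with itself using `<=`, and this selector behaves differently. A constant number of dimensions is enough to reproduce it if the weights are exponentially large. With polynomially large weights, almost one dimension per position is necessary. Large weights help only by repurposing the term that Tracr adds for the beginning-of-sequence (BOS) token.

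This paper makes three contributions. (1) We construct constant-dimensional compressions of both models (Section 3). (2) We determine the optimal attention error of the counting model up to constants, for norm bounds of at least $N^{80}$ and for projections that keep a bookkeeping feature intact (Sections 4.1 and 4.2). (3) We prove a norm-dependent lower bound from worst-case accuracy alone, and show that comparing layer outputs can reject a compression that runs the original algorithm (Sections 4.3 and 4.4).

Section 6 discusses consequences and limitations. The longer proofs are in the appendices.

## 2 Background

We first write out the compiled weights, following Appendix D of Lindner et al. (2023), and then define compression and our error measures.

### 2.1 The Compiled Models

Inputs $x_1,\dots,x_N$ have length $N\ge3$. We number indices from 1 and place BOS at position 0. Position 0 starts with the features $\mathsf{one}$ and $\mathsf{bos}$. Position $i\ge1$ starts with $\mathsf{one}$, $\mathsf{tok}_{x_i}$ and $\mathsf{idx}_i$.

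We write $r_i[f]$ for the value that a layer reads for feature $f$ at position $i$. A head with logits $S_{ij}$ has weights $a_{ij}\propto e^{S_{ij}}$, without a mask. The inverse temperature $\beta\ge1$ is fixed, and implicit constants may depend on it.

**Counting.** The vocabulary contains `x` and at least one other token.

```
is_x = (tokens == "x")
frac_prevs = aggregate(select(indices, indices, <=), is_x)
```

An MLP writes $\mathrm{ReLU}(r_i[\mathsf{tok}_{\mathtt x}])$ to $\mathsf{isx}$. A head with logits

$$S_{ij}=\beta\Big(\sum_{b\le a}r_i[\mathsf{idx}_a]\,r_j[\mathsf{idx}_b]+\tfrac12\,r_i[\mathsf{one}]\,r_j[\mathsf{bos}]\Big)\tag{1}$$

then writes $\sum_j a_{ij}r_j[\mathsf{isx}]$ to $\mathsf{frac}$. The output is $y_i=r_i[\mathsf{frac}]$. We call the two parts of a logit the *selector term* and the *BOS term*.

**Sorting.** The tokens are distinct elements of $\{1,\dots,n\}$, where $n\ge N$.

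```
target_pos = selector_width(select(tokens, tokens, <=))
sort = aggregate(select(target_pos, indices, ==), tokens)
```

The first head has logits

$$\beta\Big(\sum_{b\le a}r_i[\mathsf{tok}_a]\,r_j[\mathsf{tok}_b]+r_i[\mathsf{one}]\,r_j[\mathsf{bos}]\Big).$$

It writes $\sum_ja_{ij}r_j[\mathsf{bos}]$ to $\mathsf{cnt}$, which is ideally $1/(k+1)$ for a token of rank $k$.

The MLP discretises $c=r_i[\mathsf{cnt}]$, using $u=r_i[\mathsf{one}]$ as its bias. Lindner et al. describe this block in words, and we fix it as follows. For $0\le k<N$, let $\theta_k$ be the midpoint of $1/(k+2)$ and $1/(k+1)$, and put

$$h_k=\mathrm{ReLU}\big(\lambda(c-\theta_ku)\big)-\mathrm{ReLU}\big(\lambda(c-\theta_ku)-u\big),$$

where $\lambda\ge2N(N+1)$. Set $h_{-1}=0$ and $h_N=\mathrm{ReLU}(u)$. The MLP writes $h_k-h_{k-1}$ to $\mathsf{pos}_k$ for $0\le k\le N$. To clean the BOS position, it also subtracts $\mathrm{ReLU}(r_i[\mathsf{bos}])$ from $\mathsf{cnt}$ and $\mathsf{pos}_0$. We use three properties of its output on $\mathsf{pos}_1,\dots,\mathsf{pos}_N$:

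- it is continuous in $(c,u)$;
- it is the one-hot vector of $k$ at $(1/(k+1),1)$, for $1\le k\le N$;
- it is zero when $c\ge u>0$.

The second head has logits

$$\beta\Big(\sum_{k=1}^N r_i[\mathsf{idx}_k]\,r_j[\mathsf{pos}_k]+\tfrac12\,r_i[\mathsf{one}]\,r_j[\mathsf{bos}]\Big)$$

and writes $\sum_ja_{ij}r_j[\mathsf{tok}_b]$ to $\mathsf{out}_b$. The output is $\arg\max_b r_i[\mathsf{out}_b]$.

### 2.2 Compression

A *compression of dimension $d$* assigns a vector $w_f\in\mathbb R^d$ to each feature. These vectors are the rows of the matrix $W$ of Lindner et al. Writing a value $v$ to $f$ adds $vw_f$ to the residual vector $z_i$, and reading $f$ returns $r_i[f]=\langle w_f,z_i\rangle$. All other weights stay frozen. The *norm* of the compression is $\max_f\|w_f\|_2$.

The training objective of Lindner et al. adds an output loss to the squared error of each layer's output. We measure errors against the *ideal* values, which the compiled model computes in the limit $\beta\to\infty$.

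### 2.3 Measuring Error in Tokens

The ideal attention row $a_i^*$ is uniform on a set $J_i$. For counting, $J_i=\{1,\dots,i\}$. The *attention miscount* of a head is

$$\max_{x}\ \max_{1\le i\le N}\ |J_i|\cdot\|a_i-a_i^*\|_1 .$$

A head that wrongly includes or omits $\delta$ positions has miscount $O(\delta)$. The *output miscount* of a counting model is

$$\max_x\ \max_{1\le i\le N}\ \big|\,i\,y_i-\#\{j\le i:x_j=\mathtt x\}\,\big|.$$

If this is below $1/2$, rounding recovers every count.

We repeatedly use that nonzero, nonnegative vectors $g,g'$ satisfy

$$\Big\|\frac{g}{\|g\|_1}-\frac{g'}{\|g'\|_1}\Big\|_1\le\frac{2\|g-g'\|_1}{\|g'\|_1}.\tag{2}$$

Thus a row's miscount is at most twice the $\ell_1$ distance from its unnormalised weights to the indicator of $J_i$.

## 3 Compressing to Constant Dimension

For large $R$, the logit $-R^{\,j-i-1/2}$ is nearly zero when $j\le i$ and very negative when $j>i$. It is also a function of $i$ times a function of $j$, just like the BOS term. Both constructions make the selector term negligible between input positions and let the BOS term do the comparison.

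### 3.1 Example 1: Counting in Four Dimensions

**Theorem 3.1.** *For every $N$, every vocabulary and $0<\delta\le1/2$, the counting model has a compression of dimension 4 and norm $(1/\delta)^{O(N)}$ whose attention and output miscounts are at most $\delta$. Every layer output, including at BOS, is within $\delta$ of its ideal value. In particular, the training objective has infimum zero at $d=4$.*

*Proof.* Let $c>0$ solve $c(1+c)=1$. Set

$$w_{\mathsf{tok}_{\mathtt x}}=e_1,\qquad w_{\mathsf{isx}}=c\,e_1,\qquad w_{\mathsf{frac}}=e_2,\tag{3}$$

and send the other ordinary tokens to zero. Provided the remaining vectors are orthogonal to $e_1$ and $e_2$, the MLP writes the indicator of `x`, the head reads the same indicator, and $y_i$ equals the head's output.

For large $R$, put $\eta=1/(NR)$ and $L=2R^{N-1/2}/(\beta\eta^3)$. Set

$$w_{\mathsf{one}}=\eta e_3,\qquad w_{\mathsf{bos}}=Le_4,\qquad w_{\mathsf{idx}_i}=-\eta e_3+\eta\big(-R^{-i}e_3+R^{i-N}e_4\big).$$

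For $i,j\ge1$ we get $r_i[\mathsf{one}]=-\eta^2R^{-i}$ and $r_j[\mathsf{bos}]=L\eta R^{j-N}$. The BOS term is therefore exactly $-R^{j-i-1/2}$. Index readings have magnitude at most $6\eta^2$, so the selector term has magnitude at most $36\beta N^2\eta^4=O(N^{-2}R^{-4})$. Summing the two geometric tails gives

$$\sum_{j=1}^N\big|e^{S_{ij}}-\mathbf 1[j\le i]\big|=O(R^{-1/2}).$$

At BOS, index readings have magnitude at most $6\eta L$. Hence, for $i\ge1$,

$$S_{i0}\le-\beta\eta^3L\Big(\frac{LR^{-N}}{2\eta}-36N^2\Big)\le-R$$

once $R$ exceeds a constant. By (2), the attention miscount is $O(R^{-1/2})$, and so is the output miscount.

Finally, consider the BOS query. The selector term of $S_{00}$ is nonnegative, because $\sum_{b\le a}v_av_b=\frac12\big((\sum_a v_a)^2+\sum_a v_a^2\big)$. So $S_{00}\ge\beta\eta^2L^2/2$, while $|S_{0j}|\le37\beta N^2\eta^3L$ for $j\ge1$. The gap exceeds $NR$ for large $R$, and BOS attends to itself with weight $1-O(1/R)$. Taking $R$ to be a large multiple of $\delta^{-2}$ finishes the proof. ∎

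As in the learned compression of Lindner et al., irrelevant tokens are dropped, the indices are in superposition, and `is_x` overlaps with the token `x`.

### 3.2 Example 2: Sorting in Ten Dimensions

**Theorem 3.2.** *For all $n\ge N\ge3$ and $\delta>0$, the sorting model has a compression of dimension 10, with unrestricted norm, that sorts every input correctly. Both heads have attention miscount at most $\delta$. At each input position, the MLP's output on $\mathsf{pos}_1,\dots,\mathsf{pos}_N$ is within $\delta$ of the one-hot rank.*

Sorting is harder because the two features we repurpose are still needed. The head counts by attending to BOS, and the MLP uses $\mathsf{one}$ as its bias. We use the selector term to cancel the unwanted logit at BOS, and we let the head's own output restore the bias before the MLP reads it. Appendix A gives the construction.

## 4 Limits of Compression

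We call the counting head and the first sorting head the *order heads*. On the input $(1,\dots,N)$, the latter also has a triangular ideal pattern, so the same lower bounds apply to both.

### 4.1 How Large Must the Weights Be?

**Theorem 4.1.**

*(a) Replace an order head by any softmax head whose logit matrices have rank at most $d$ and entries in $[-\Lambda,\Lambda]$, where $d,\Lambda\ge1$. If its attention miscount is at most $\delta$, then*

$$d\log(N\Lambda)=\Omega\Big(\frac N{1+\delta}\Big).$$

*(b) Let $d\ge4$ and $B\ge N^{80}$. The infimum $\delta^*$ of the attention miscount over compressions of the counting model with dimension $d$ and norm at most $B$ satisfies*

$$1+\delta^*=\Theta\Big(1+\frac{N}{d\log B}\Big).$$

For constant attention miscount, constant dimension therefore requires norm $2^{\Omega(N)}$ in the counting model, which matches Theorem 3.1. Under a polynomial norm bound of at least $N^{80}$, the smallest dimension that achieves a sufficiently large constant miscount is $\Theta(N/\log N)$. Part (a) also covers retraining the attention weights, so retraining gains at most a constant factor at a comparable logit scale.

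Appendix B proves the lower bounds in this subsection and the next. Appendix C gives the matching constructions.

### 4.2 What If the Bookkeeping Features Stay Intact?

In the compiled model, $\mathsf{one}$ reads 1 and $\mathsf{bos}$ reads 0 at every input position. Call a compression *clean* if, on each input, at least one of these two readings is constant over positions $1,\dots,N$ when the order head reads it.

**Theorem 4.2.** *If a clean compression of either model has dimension $d$ and its order head has attention miscount at most $\delta$, then*

$$d\ge\frac{N}{6400\,(1+\delta)},$$

*whatever its norm. This also holds with separate read and write matrices at each layer. Conversely, for every $d\ge5$, the counting model has a clean compression with attention miscount $O(1+N/d)$.*

The obstruction comes from the frozen selector matrix $A_{ab}=\mathbf 1[b\le a]$. The matrix $A+A^\top=I+\mathbf 1\mathbf 1^\top$ is positive definite. Since queries and keys read the same features, the selector term keeps a positive semidefinite symmetric part under every projection. We show that this prevents it from exploiting large weights.

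### 4.3 Can a Different Algorithm Do Better?

A compressed model need not keep its attention pattern. To cover this case, define a *one-head model* by

$$y_i=c(i,x_i)+\sum_{j=0}^Na_{ij}\,v(j,x_j),\qquad S_{ij}=\langle q(i,x_i),k(j,x_j)\rangle .$$

Here $c$ and $v$ are arbitrary real functions, and $q$ and $k$ are arbitrary maps to $\mathbb R^d$.

**Theorem 4.3.** *Suppose a one-head model has logits in $[-\Lambda,\Lambda]$ with $\Lambda\ge1$, values $v$ in an interval of length $V$, and output miscount at most $\delta$. Then*

$$d\log(N\Lambda)=\Omega\Big(\frac{N}{1+\delta(1+V)}\Big).$$

*In particular, a compression of the counting model with norm at most $B$, where $B\ge1$, and output miscount at most $\delta$ satisfies*

$$d\log(NB)=\Omega\Big(\frac{N}{1+\delta B^6}\Big).$$

So recovering every count with norm $N^{o(1)}$ takes $N^{1-o(1)}$ dimensions. The proof, in Appendix D, shows that worst-case accuracy forces the attention weights to be nearly independent of the tokens. They must then be nearly triangular after rescaling columns.

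### 4.4 Does Low Cosine Similarity Imply a Different Computation?

Lindner et al. test faithfulness through the cosine similarity of layer outputs. For sorting, every strong compression scores badly at the second head.

**Proposition 4.4.** *Draw a uniformly random sequence of distinct tokens and a uniformly random input position. In any compression of the sorting model of dimension $d$, the second head's output has expected cosine similarity at most $\sqrt{d/n}$ with its ideal value, and expected squared error at least $1-d/n$.*

*Proof.* The output is a fixed linear image of $\sum_ja_{ij}z_j\in\mathbb R^d$. Let $P$ be the orthogonal projector onto this image. The ideal output is $e_b$ for a uniformly distributed token $b$, and $\mathbb E\|Pe_b\|^2\le d/n$. The cosine is at most $\|Pe_b\|$, taking it to be zero for a zero output. The squared error is at least $1-\|Pe_b\|^2$. Take expectations and apply Jensen's inequality. ∎

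The models of Theorem 3.2 compare tokens, compute ranks and move each token to its place, as the program does. Yet their similarity at this layer is at most $\sqrt{10/n}$. A low score alone therefore cannot establish a change of algorithm. That takes a direct inspection, such as the one Lindner et al. carry out for `target_pos`.

## 5 Related Work

The closest work is Section 5 of Lindner et al. (2023), which introduced the scheme and studied it empirically. Bereska et al. (2025) run further experiments on compressed Tracr models. Following the toy models of Elhage et al. (2022), Hänni et al. (2024) and Adler and Shavit (2024) analyse computation in superposition. Their networks are designed for the compressed representation, whereas our layer weights are fixed in advance.

Bhojanapalli et al. (2020) and Amsel et al. (2024) prove limitations of low-rank attention, and Likhosherstov et al. (2023) approximate sparse patterns in logarithmic dimension. Sanford et al. (2023) use communication complexity to bound dimension times precision when the set to be averaged is part of the input. Our sets are fixed prefixes, and communicating one partial count takes only $O(\log N)$ bits. Sui et al. (2026) study low-rank approximation after the softmax, while we constrain the logits.

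Alon et al. (2013) show that the triangular all-ones matrix has polylogarithmic approximate rank at constant entrywise error. Counting needs much finer accuracy below the diagonal, while the softmax permits arbitrarily negative logits above it. Our bounds address this combination.

Several ingredients are borrowed. Lemma B.2 is a form of the determinant potential used in linear bandits and eluder dimension (Russo and Van Roy, 2013). The determinant inequality in Lemma B.3 is a finite-dimensional version of an idea from the theory of Volterra operators (Gohberg and Krein, 1970). Factoring an exponential of $j-i$ between queries and keys is familiar from retention (Sun et al., 2023), and polygonal feature codes appear in Elhage et al. (2022).

## 6 Discussion & Conclusion

Tracr's compression scheme can reduce both of its case studies to constant dimension. If the attention patterns are to survive, doing so needs exponentially large logits and the loss of both bookkeeping features.

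**Applications.** The bounds give a known asymptotic optimum against which to compare learned compressions of the counting model. They show that a compressed dimension should be reported together with the norm and the error, since dimension alone can be made constant. Theorem 4.1(a) also bounds how well any single unmasked head can imitate uniform causal attention.

**Limitations.** The constructions use exact real arithmetic. We have not tested them numerically, and we do not claim that gradient descent finds them or that 4 and 10 are minimal. The bounds of Theorems 4.1–4.3 use worst-case errors, and their constants say nothing at the context lengths of the original experiments. We do not determine the optimum up to constants for norm bounds below $N^{80}$. Two further questions remain open: whether the factor $B^6$ in Theorem 4.3 can be removed, and whether sorting has a comparable bound that assumes only correct outputs.

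## A Compressing the Sorting Model

We prove Theorem 3.2. Split $\mathbb R^{10}$ orthogonally into $\mathrm{span}(e_1,\dots,e_4)$ and three planes $\mathcal T,\mathcal I,\mathcal P$. Let $T_1,\dots,T_n\in\mathcal T$ be equally spaced unit vectors in cyclic order. Define $I_1,\dots,I_N\in\mathcal I$ and $P_1,\dots,P_N\in\mathcal P$ likewise. Each family sums to zero, and

$$\sum_k\langle I_k,I_i\rangle P_k=\tfrac N2P_i,\qquad\sum_a\langle T_a,T_b\rangle T_a=\tfrac n2T_b.\tag{4}$$

We choose parameters in the order $R,\tau,\eta,V,C,\Gamma,\rho,\rho'$. The numbers $\tau$ and $\eta$ are sufficiently small and the others sufficiently large, each depending on $n,N,\delta$, the frozen weights and the earlier choices.

**1. Choose the feature vectors.** Let

$$t_a=\tau T_a+\eta\big(R^{-a}e_1-R^{a-1/2}e_2\big),$$

so that $\|t_a\|\le2\tau$. Set

$$\begin{aligned}
w_{\mathsf{one}}&=e_1+\tfrac{\sqrt{2V}}{C}e_3, &
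w_{\mathsf{bos}}&=\tfrac1{\beta\eta^2}e_2+\xi e_3+\sqrt{V/2}\;e_4,\\
w_{\mathsf{tok}_a}&=t_a+s, &
w_{\mathsf{idx}_k}&=\rho I_k+C\sqrt{2/V}\;e_4-s-w_{\mathsf{one}},\\
w_{\mathsf{cnt}}&=(e_3-e_4)/\sqrt{2V}, &
w_{\mathsf{out}_a}&=\rho'T_a,\\
w_{\mathsf{pos}_0}&=0, &
w_{\mathsf{pos}_k}&=P_k\quad(k\ge1).
\end{aligned}$$

Here $\xi\ge0$ solves

$$\beta^{-2}\eta^{-4}+\xi^2+V/2+\xi\sqrt{2V}/C=C+V.$$

A solution exists for large $C$, and it satisfies $\xi\le\sqrt{C+V}$. Whatever the shift $s$ is, the initial states are

$$z_0=w_{\mathsf{one}}+w_{\mathsf{bos}},\qquad z_i=t_{x_i}+\rho I_i+C\sqrt{2/V}\,e_4 .$$

For $i,j\ge1$, the first head therefore reads

$$r_i[\mathsf{one}]=\eta R^{-x_i},\qquad r_j[\mathsf{bos}]=C-\frac{R^{x_j-1/2}}{\beta\eta},\qquad r_0[\mathsf{bos}]=C+V.$$

**2. Cancel the logit at BOS.** Put $Q_a=\sum_{b\le a}(\langle t_b,z_0\rangle+\Gamma)$ and

$$s'=-\frac{Ve_1+\sum_aQ_at_a}{\sum_aQ_a}.$$

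As $\Gamma\to\infty$, the vector $-s'$ tends to a convex combination of the $t_a$. We may thus assume $\|s'\|\le4\tau$. Since $z_0$ has a positive $e_3$ coordinate, we can choose $s=s'+s_3e_3$ with $\langle s,z_0\rangle=\Gamma$.

Now $\sum_{b\le a}r_0[\mathsf{tok}_b]=Q_a$. For $i\ge1$ the state $z_i$ has no $e_3$ coordinate, so its selector term against BOS is

$$\beta\sum_aQ_a\langle t_a+s',t_{x_i}\rangle=-\beta V\,r_i[\mathsf{one}].$$

Subtract the constant $\beta C\,r_i[\mathsf{one}]$ from row $i$. The logit at BOS becomes exactly zero. Token readings at input positions have magnitude at most $12\tau^2$, so the other logits become

$$-R^{x_j-x_i-1/2}+O(n^2\tau^4).$$

For large $R$ and small $\tau$, the row is as close as we wish to the uniform distribution on BOS and $\{j:x_j\le x_i\}$.

**3. Recover the rank.** Let $o_i$ be the first head's output. For $i\ge1$ we have $o_i=C+Va_{i0}+O(R^n/\eta)$. The MLP reads

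$$c_i=\frac{o_i-C}{V},\qquad u_i=\eta R^{-x_i}+\frac{o_i}{C}.$$

By the choice of $\eta,V,C$, this pair is as close as we wish to $(1/(k_i+1),1)$, where $k_i$ is the rank of $x_i$. Continuity gives the claim about the MLP. It also shows that the $\mathcal P$-component $\pi_i$ of the new state is close to $P_{k_i}$.

At BOS, $o_0\in[C-V,C+V]$ whatever the attention weights are. Hence $c_0\ge C/V-3/2$, while

$$u_0=1+\frac{2V}{C^2}+\frac{\xi\sqrt{2V}}C+\frac{o_0}C\longrightarrow2\qquad(C\to\infty),$$

uniformly in $\Gamma$. So $c_0\ge u_0>0$, and $\pi_0=0$. At every position, the cleaning unit changes only the $e_3$ and $e_4$ coordinates.

**4. Move the tokens.** The second head reads $r_i[\mathsf{idx}_k]=\rho^2\langle I_k,I_i\rangle$ plus a term independent of $k$. That term drops out because $\sum_kP_k=0$. By (4), the selector term is

$$\beta\rho^2\tfrac N2\langle P_i,\pi_j\rangle .$$

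Its unique maximiser is the position $j$ of rank $i$. Neither the $\pi_j$ nor the BOS term depends on $\rho$. The head therefore concentrates on $j$ as $\rho\to\infty$.

**5. Read the output.** Token readings do not depend on $\rho$, and the writes of the first head and the MLP are orthogonal to every $t_a$. The shift $s$ drops out because $\sum_aT_a=0$. After division by $\rho'$, the second head's write thus tends, as $\rho\to\infty$, to

$$\sum_a\langle t_a,t_{x_j}\rangle T_a=\tfrac n2\tau^2T_{x_j}+O(n\eta^2R^{2n}).$$

For small $\eta$, this vector has strictly larger inner product with $T_{x_j}$ than with any other $T_b$. The previous $\mathcal T$-component of the state is $\tau T_{x_i}$, which is negligible for large $\rho'$. The output is therefore $x_j$.

There are finitely many inputs, so one choice of parameters works for all of them. ∎

## B Lower Bounds for Order Heads

Call a real $N\times N$ matrix $S$ *$\delta$-triangular* if there are numbers $\rho_i>0$ and $\kappa_j\in\mathbb R$ such that $X_{ij}=\rho_i\kappa_je^{S_{ij}}$ satisfies

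$$\sum_{j\ne i}\big|X_{ij}-\mathbf 1[j<i]\big|\le\delta\qquad\text{for all }i>N/2.$$

If an order head has attention miscount at most $\delta$, its logits between input positions are $\delta$-triangular. To see this, take $X_{ij}=|J_i|a_{ij}$, on any input for counting and on $(1,\dots,N)$ for sorting.

We first remove the scalings by taking differences.

**Lemma B.1.** *Let $S$ be $\delta$-triangular, and let $m=\lfloor N/(3200(1+\delta))\rfloor$. There are vectors $\alpha_k,\gamma_k$ for $1\le k\le m$, each a difference of two standard basis vectors, such that $\alpha_k^\top S\gamma_k\ge1$ and*

$$\sum_{l<k}\big(|u^\top S\alpha_l|+|u^\top S\gamma_l|\big)\le\tfrac1{25}\qquad\text{for }u\in\{\alpha_k,\gamma_k\}.$$

*Proof.* Assume $m\ge1$. Choose $8m$ distinct positions above $N/2$ uniformly at random. Given that $i$ is chosen, any other position is chosen with probability at most $16m/N$. The expected error of row $i$ on the other chosen columns is thus at most $1/200$. By Markov's inequality, some choice has at least $4m$ rows of error at most $1/100$. Keep $4m$ such positions.

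For every kept $i$, the entries $X_{ij}$ with kept $j<i$ are positive, and their values $|\ln X_{ij}|$ sum to at most $1/50$. For kept $j>i$ we have $X_{ij}\le1/100$.

Divide the kept positions into $m$ consecutive groups of four. If group $k$ is $p_1<p_2<p_3<p_4$, set

$$\alpha_k=e_{p_4}-e_{p_2},\qquad\gamma_k=e_{p_3}-e_{p_1}.$$

Every column used in the statement precedes a kept row, so it has $\kappa_j>0$. Row and column constants cancel between difference vectors. We may therefore replace $S_{ij}$ by $\ln X_{ij}$.

The sum over $l<k$ uses each earlier column once in each of two rows, which gives the bound $1/25$. The expression $\alpha_k^\top S\gamma_k$ contains three entries below the diagonal and the term $-\ln X_{p_2p_3}$. It is at least $\ln100-1/25>1$. ∎

**Lemma B.2.** *Let $Y$ be a real $m\times m$ matrix of rank at most $d$, with $Y_{kk}\ge1$ and $\sum_{l<k}Y_{kl}^2\le1/4$ for all $k$. Then $m\le d\log_2(1+4\|Y\|_{\mathrm{op}}^2)$.*

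*Proof.* Let $c_1,\dots,c_m$ be the columns of the matrix obtained by stacking $2Y$ above $I$. The vector

$$\Big(e_k,\ -2\sum_{l<k}Y_{kl}e_l\Big)$$

has squared norm at most 2. It is orthogonal to $c_1,\dots,c_{k-1}$, and its inner product with $c_k$ is at least 2. So $c_k$ has squared distance at least 2 from the span of the earlier columns. Multiplying these distances gives

$$2^m\le\det(I+4Y^\top Y)\le(1+4\|Y\|_{\mathrm{op}}^2)^d.\qquad∎$$

**Lemma B.3.** *Let $Z$ be a complex $m\times m$ matrix with $m\ge1$. Suppose that $Z+Z^*\succeq0$, and that $|Z_{kk}|=1$ and $\sum_{l<k}|Z_{kl}|\le2/25$ for all $k$. Then $\operatorname{rank}Z>m/2$.*

*Proof.* Let $E$ be the strictly lower triangular part of $Z$, and put $U=Z-E+E^*$. Then $U$ is upper triangular, has the same diagonal as $Z$, and satisfies $U+U^*\succeq0$. Its singular values $\sigma_1\ge\dots\ge\sigma_m$ have product 1.

Since $I+U^*U\preceq(I+U)^*(I+U)$, we have

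$$\prod_k(1+\sigma_k^2)\le\prod_k|1+U_{kk}|^2\le4^m.$$

Suppose $Z$ has rank $d\le m/2$. The Eckart–Young theorem gives

$$\sum_{k>d}\sigma_k^2\le\|U-Z\|_F^2=2\|E\|_F^2\le\frac{8m}{625}.$$

By the arithmetic–geometric mean inequality,

$$\prod_{k>d}\sigma_k^2\le(16/625)^{m-d}\le(4/25)^m.$$

The first $d$ squared singular values have product at most $4^m$. Together these give $1\le(16/25)^m$, a contradiction. ∎

**Proof of the lower bounds in Theorem 4.1.** Apply Lemma B.1 and put $Y_{kl}=\alpha_k^\top S\gamma_l$. This matrix has rank at most $d$ and operator norm at most $4N\Lambda$. Lemma B.2 gives $m\le d\log_2(1+64N^2\Lambda^2)$. Since $m+1>N/(3200(1+\delta))$, part (a) follows. The argument uses the attention pattern only through the fact that $S$ is $\delta$-triangular.

Now take a compression of the counting model with norm at most $B$, where $B\ge1$. Its MLP output is at most $3B^2$. States entering the head thus have norm at most $6B^3$, and readings have magnitude at most $6B^4$. The logits are bilinear in the states, so they have rank at most $d$ and magnitude $O(N^2B^8)$. This gives the lower bound in part (b). ∎

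**Proof of the lower bound in Theorem 4.2.** Let row $i$ of $F$ contain the readings of the compared variable at position $i$. Then $\operatorname{rank}F\le d$, even with separate read and write matrices. By cleanness, $S$ equals $\beta FAF^\top$ plus a matrix that is constant along rows or along columns. The latter vanishes between vectors whose coordinates sum to zero.

Take the vectors of Lemma B.1. Polarisation gives

$$\alpha_k^\top S\gamma_k=\frac14\sum_{\omega^4=1}\bar\omega\,(\alpha_k+\omega\gamma_k)^*S(\alpha_k+\omega\gamma_k).$$

One of the four quadratic forms has modulus at least 1. Scale the corresponding vector down to obtain $\zeta_k$ with $|\zeta_k^*S\zeta_k|=1$, and put $Z_{kl}=\zeta_k^*S\zeta_l$.

Lemma B.1 gives $\sum_{l<k}|Z_{kl}|\le2/25$. Moreover, $\operatorname{rank}Z\le d$, and $Z+Z^*\succeq0$ because $A+A^\top\succeq0$. Lemma B.3 yields $m+1\le2d$, which also holds when $m=0$. The claimed bound follows. ∎

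## C Matching Constructions

Both constructions use the vectors (3) and place the remaining features in orthogonal dimensions.

### C.1 Clean Compressions

Give $\mathsf{one}$ and $\mathsf{bos}$ a unit axis each. Split the positions into $K=\min(d-4,N)$ intervals of size at most $\lceil N/K\rceil$. Give each interval $I$ its own axis $e_I$, and set $w_{\mathsf{idx}_a}=\mu|I|^{-1/2}e_I$ for $a\in I$.

A query has logit $\beta\mu^4$ on earlier intervals, at most $\beta\mu^4$ on its own interval, zero on later intervals, and $\beta/2$ on BOS. Subtract $\beta\mu^4$ and take $\mu$ large. The unnormalised weights are then within $\lceil N/K\rceil+1$ of the ideal indicator in $\ell_1$. By (2), this completes the proof of Theorem 4.2. ∎

### C.2 Compressions of Bounded Norm

We want a separate exponential comparison inside each of many blocks, but there is only one BOS term. We use it to change the selector matrix for all blocks at once.

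**1. Complement the selector.** Scaling the index, $\mathsf{one}$ and $\mathsf{bos}$ vectors by $\beta^{-1/4}$ reduces the problem to $\beta=1$. Write $t_a=w_{\mathsf{idx}_a}$ and $\sigma=\sum_at_a$, and set

$$w_{\mathsf{one}}=-\eta\sigma,\qquad w_{\mathsf{bos}}=2\sigma/\eta .$$

Equation (1) becomes

$$S_{ij}=-\sum_{a<b}r_i[\mathsf{idx}_a]\,r_j[\mathsf{idx}_b].$$

Let $G_{ia}=\langle t_i,t_a\rangle$ and $h=G\mathbf 1$. The vector of index readings is $G_{i,\cdot}-\eta h$ at $i\ge1$, and $(2/\eta-\eta)h$ at BOS.

**2. Choose the index vectors.** Put

$$K=\min\big(\lfloor d/2\rfloor-1,\lfloor N/3\rfloor\big),\qquad\ell=\lfloor\tfrac1{40}\log_2B\rfloor,\qquad s=\lceil N/(K\ell)\rceil,$$

$$M=2^\ell N^2,\qquad L=M^3,\qquad\eta=M^{-16}.$$

Split the positions into $K$ consecutive blocks whose lengths differ by at most one. Each has length at least 3. Give each block its own plane.

In a block with endpoints $p<q$, split the interior into at most $\ell$ consecutive buckets of size at most $s$. For an interior position $i$ in bucket $k(i)\in\{1,\dots,\ell\}$, let $\psi_i=2^{k(i)}/M$ and $\phi_i=1/\psi_i$. In the block's plane, set

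$$t_p=(L,0),\qquad t_q=(0,L),\qquad t_i=(\phi_i,\psi_i)/L .$$

Every feature vector has norm at most $M^{20}\le B$.

The matrix $G$ is nonnegative and block diagonal. For interior $i,j$ in one block,

$$G_{pp}=G_{qq}=L^2,\quad G_{pq}=0,\quad G_{ip}=\phi_i,\quad G_{iq}=\psi_i,\quad G_{ij}\le2M^{-4}.$$

We also have $N^2\le\phi_i\le M$, so every entry of $h$ is at least $N^2$.

**3. Bound the errors.** Let $\Pi_{ij}=\sum_{a<b}G_{ia}G_{jb}\ge0$. We compare $e^{-\Pi_{ij}}$ with $\mathbf 1[j\le i]$.

If $j$ is in an earlier block than $i$, then $\Pi_{ij}=0$. If it is in a later block, then $\Pi_{ij}=h_ih_j\ge N$. The two endpoints of the block of $i$ contribute error at most 2. For interior $j$ in that block, there are three cases.

- If $i=p$, then $\Pi_{ij}\ge L^2\psi_j\ge N$.
- If $i=q$, then $\Pi_{ij}\le N^{-1}(N^{-2}+2NM^{-4})\le1/N$.
- If $i$ is interior, then $0\le\Pi_{ij}-2^{k(j)-k(i)}\le2N^2M^{-3}\le1/N$.

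In the last case, earlier buckets contribute at most $s\sum_{r\ge1}2^{-r}+1$. The bucket of $i$ contributes at most $s$, and later buckets contribute at most $s\sum_{r\ge1}e^{-2^r}$. Every row therefore has total error $O(s)$.

**4. Account for $\eta$ and BOS.** For $i,j\ge1$ we have

$$|S_{ij}+\Pi_{ij}|\le3\eta N^4L^4\le1/N,$$

which adds $O(1)$ to the error of a row. For the BOS key, let $q$ be the last position in the block of $i$. Then

$$\sum_{a<b}G_{ia}h_b\ge h_q\sum_{a<q}G_{ia}\ge L^2/M\ge1.$$

Hence $S_{i0}\le-(2/\eta-\eta)(1-\eta N^4L^4)\le-N$.

By (2), the attention miscount is $O(s)=O(1+N/(d\log B))$. This completes the proof of Theorem 4.1(b). ∎

## D From Accurate Outputs to Triangular Attention

We prove Theorem 4.3. The claim is trivial for bounded $N$, so assume $N\ge24$. Fix $i>N/2$, set $x_i=\mathtt x$, and put $\varepsilon=\delta/i$.

At every other input position $j$, let a bit $b_j$ choose between `x` (when $b_j=1$) and one other token. Let $E_j(b_j)$ be the unnormalised weight of key $j$. Let $Z(b)$ be the sum of all weights, including those of BOS and position $i$, and let $Z^*=\max_bZ(b)$. Let $f(b)$ be the correct fraction.

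**1. The denominator is nearly constant.** The functions $f$, $Z$ and $y_iZ$ are affine in $b$, and $|y_iZ-fZ|\le\varepsilon Z^*$. Consider two changes to disjoint sets of bits that alter $(f,Z)$ by $(g,\mu)$ and $(g',\mu')$. Their mixed difference is zero for $y_iZ$ and $g\mu'+g'\mu$ for $fZ$. Thus

$$|g\mu'+g'\mu|\le4\varepsilon Z^*.\tag{5}$$

Take three disjoint groups of $\lfloor(i-1)/3\rfloor$ input positions before $i$. Switching group $k$ from all zeros to all ones raises $f$ by the same amount $g\ge1/4$, and changes $Z$ by some $\mu_k$. By (5), $|\mu_k+\mu_l|\le16\varepsilon Z^*$ for $k\ne l$. Solving for each $\mu_k$ gives $|\mu_k|\le24\varepsilon Z^*$.

Next, switch the bits outside group $k$ from their $Z$-minimising values to their $Z$-maximising values. This changes $f$ by at most 1. It changes $Z$ by the sum of $|E_j(1)-E_j(0)|$ over those bits. Applying (5) to this change and group $k$ bounds that sum by $4(4+24)\varepsilon Z^*$. The complements of two groups cover all bits, so

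$$\sum_{j\ge1,\ j\ne i}|E_j(1)-E_j(0)|\le224\,\varepsilon Z^*.$$

**2. Freeze the attention row.** By (2), the attention row on any $b$ is within $448\varepsilon$ in $\ell_1$ of the row on a maximiser of $Z$. It is therefore within $896\varepsilon$ of the row $\bar a_i$ on the all-`x` input. Both rows are probability vectors, so substituting $\bar a_i$ changes the output by at most $448\varepsilon V$.

After this substitution, the output error is an affine function of $b$ with magnitude at most $\varepsilon(1+448V)$. The absolute values of its linear coefficients sum to its range. With $\kappa_j$ denoting the change in $v(j,x_j)$ when $b_j$ goes from 0 to 1, we obtain

$$\sum_{j\ge1,\ j\ne i}\big|\,i\,\bar a_{ij}\kappa_j-\mathbf 1[j<i]\,\big|\le2\delta(1+448V).$$

**3. Apply the lower bound.** Neither $\kappa_j$ nor the all-`x` input depends on $i$. The logit matrix on that input is thus $2\delta(1+448V)$-triangular. The proof of Theorem 4.1(a) now gives the first claim.

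A compressed counting model is a one-head model with values $\|w_{\mathsf{frac}}\|^2r_j[\mathsf{isx}]$. The estimates in Appendix B give $V\le12B^6$ and $\Lambda=O(N^2B^8)$, which proves the second claim. ∎
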